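# Heavy-Traffic Delay Optimality under Bounded Queue-Length Feedback: A Stopping-Set Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which bounded queue-length feedback allows a dispatcher to be heavy-traffic delay optimal. The system is time-slotted, with a fixed number $N$ of servers and a dispatcher with unlimited memory. Arrivals and services are bounded and i.i.d., with known laws that satisfy a mild support condition. The feedback is an arbitrary finite memoryless channel whose input is the vector of queue lengths truncated at a fixed level, so it may be noisy, anonymous, or shared by all servers. We attach to each channel a peeling process like that of erasure decoding. We prove that some policy is heavy-traffic delay optimal if and only if peeling leaves at most one server. For example, one noisy bit saying whether some queue is empty is enough, while a noiseless bit saying whether at least two queues are empty is not. We also determine the best heavy-traffic delay of every such channel up to a factor polylogarithmic in $N$, with constants that depend only on the range and variances of the services. The upper bounds come from one explicit policy, and the lower bounds hold for all policies.

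## 1 Introduction

Load balancing assigns arriving jobs to parallel servers, and its delay depends on what the dispatcher knows about them. In a push-based scheme the dispatcher obtains this knowledge by asking. In a pull-based scheme the servers volunteer it. Join-shortest-queue (JSQ), and power-of-$d$ with identical servers, use exact queue lengths and are delay optimal in heavy traffic [3, 4]. Join-idle-queue (JIQ) uses only reports of idleness [5]. Zhou, Wu, Tan, Sun and Shroff [1] showed that JIQ is not heavy-traffic delay optimal for two identical servers. They recovered optimality with JBT-$d$, whose reporting threshold follows the queue lengths. It was later shown that the join-below-threshold rule fails with every constant threshold [2].

These negative results concern particular routing rules. They do not say whether the messages carry too little information or are merely used badly. The distinction matters most when the feedback is imposed by the system, as with a shared alarm line, a rack-level monitor, or a lossy link. This leads to a basic question: *given a feedback mechanism, can any policy be heavy-traffic delay optimal, and if not, how much delay is lost?*

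We answer it for the model of [1], with known arrival and service laws and a mild support condition. The feedback may be any finite memoryless channel from the queue lengths truncated at a fixed level. Our contributions are as follows.

- **A necessary and sufficient condition.** Heavy-traffic delay optimality is achievable exactly when the channel has no *stopping set* of two or more servers (Theorem 1). The condition is combinatorial. It does not depend on the arrival and service laws or on how weak the signal is.

- **The price of any such channel.** We define a *peeling index* $\Psi$. If $\epsilon$ is the spare capacity and $\zeta$ is the total variance of arrivals and services, the best mean queue length in heavy traffic is $(\zeta+\Psi)/\epsilon$ up to a factor polylogarithmic in $N$ (Theorem 2). The constants depend only on the range and variances of the services. This covers every case between full resource pooling and no feedback.

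- **A policy that achieves the upper bounds.** Drain-and-Listen (DAL) empties queues on purpose, one after another, and uses those it has emptied to make the next one observable.

Section 1.1 reviews related work and Section 1.2 fixes notation. Section 2 gives the model. Section 3 presents the results, examples and the policy. Section 4 proves the theorems, and the appendices analyze the policy.

### 1.1 Related work: designed versus given feedback

**Designed feedback.** Most work chooses the messages together with the policy. The class $\Pi$ of [1] is a sufficient condition on dispatching distributions. In [2] a logarithmically growing threshold is shown to suffice, as conjectured by Kelly and Laws [6]. Optimality with infrequent messages is established in [7, 8], where each message gives an identified server's queue length. Gamarnik, Tsitsiklis and Zubeldia [9] prove delay lower bounds under memory and message budgets as $N\to\infty$.

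**Given feedback.** The closest work is that of Ye [10]. He finds asymptotically optimal policies for three information structures: no state information, the arrival history, and the service history. Routing with one unobservable queue is studied in [11], and routing from acknowledgments in [12]. We know of no earlier characterization for general channels, in which a signal may depend jointly on several queues.

**Borrowed ideas.** Keeping safety stocks at some servers and the remaining work at another follows Harrison [13] and Teh and Ward [14]. Learning an unobserved level when it reaches zero appears in inventory control [15]. Peeling and stopping sets come from erasure codes [16, 17], and peeling from a seed set resembles zero forcing [18].

### 1.2 Notations

The subscript $\Sigma$ denotes a sum over servers, and $f[s,t)=\sum_{v=s}^{t-1}f(v)$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\downarrow0$. Their constants may depend on $N$, the channel and the parameters in the assumptions, but not on the policy.

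## 2 Model and Definitions

### 2.1 Model Description

There are $N\ge2$ servers with FIFO queues, all initially empty. As in [1], the jobs arriving in one slot are sent to a single server.

**Assumption 1 (Arrival Process).** The batch sizes $A_\Sigma(t)$ are i.i.d. on $\{0,\dots,A_{\max}\}$, with mean $\lambda=\mu_\Sigma-\epsilon$ and variance $\sigma_\epsilon^2\to\sigma^2$. Each of the values $0$ and $1$ has probability at least $p_0>0$. Neither $A_{\max}$ nor $p_0$ depends on $\epsilon$.

**Assumption 2 (Service Process).** For each $n$, the offered services $S_n(t)$ are i.i.d. on $\{0,\dots,S_{\max}\}$, with mean $\mu_n$, variance $\nu_n^2$ and $0<\mathbb P(S_n=0)<1$. Their laws do not depend on $\epsilon$. They are independent across servers and of the arrivals.

**Assumption 3 (Feedback Channel).** Fix an integer $r\ge S_{\max}$ and put $B_n(t)=\min(Q_n(t),r)$. At the beginning of slot $t$, the dispatcher picks a query $a(t)$ from a finite set and receives a signal $Y(t)$ from a finite set. The signal is drawn with fresh randomness from $W(\cdot\mid\mathbf B(t),a(t))$. Neither $r$ nor the channel $W$ depends on $\epsilon$.

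Requiring $r\ge S_{\max}$ loses nothing, since a channel may ignore its higher input levels. With a single query the scheme is pull-based. JIQ and all constant-threshold reports fit the assumption. We call server $n$ *low* at time $t$ if $Q_n(t)<r$.

After seeing $Y(t)$ and $A_\Sigma(t)$, the dispatcher routes the batch. If $A_n(t)$ jobs go to server $n$, then
$$Q_n(t+1)=Q_n(t)+A_n(t)-S_n(t)+U_n(t),$$
where $U_n(t)=(S_n(t)-Q_n(t)-A_n(t))^+$ is the unused service.

A *policy* is any randomized rule for querying and routing that uses the dispatcher's past observations and decisions. It may depend on $\epsilon$, $W$ and the arrival and service laws.

### 2.2 Definitions

The cost of a policy is
$$J=\limsup_{H\to\infty}\frac1H\sum_{t<H}\mathbb EQ_\Sigma(t).$$
For a positive recurrent system this is the steady-state mean, which determines the mean delay by Little's law. Let $J^*$ be the infimum of $J$ over all policies.

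The *resource-pooled queue* is $q(t+1)=(q(t)+A_\Sigma(t)-S_\Sigma(t))^+$ with $q(0)=0$. It satisfies $q(t)\le Q_\Sigma(t)$ and increases stochastically to its stationary version $\bar q$. Put $\zeta_\epsilon=\sigma_\epsilon^2+\sum_n\nu_n^2$ and $\zeta=\lim\zeta_\epsilon$. We use three standard facts.

- $\mathbb E\bar q=\zeta_\epsilon/(2\epsilon)+O(1)$ [3, 20].
- $\epsilon\bar q$ converges in law to an exponential variable with mean $\zeta/2$ [19].
- A random walk with i.i.d. steps of mean $-m<0$ and variance $v$ has expected supremum at most $v/(2m)$ (Kingman's inequality [20]).

**Definition 1.** A family of policies indexed by $\epsilon$ is *heavy-traffic delay optimal* if $\epsilon(J-\mathbb E\bar q)\to0$.

## 3 Main Results

### 3.1 Stopping Sets and the Peeling Index

**Definition 2 (Detectable server).** Server $n\notin\mathcal C$ is *detectable given* $\mathcal C$ if there are a query $a$ and an input $\mathbf b$, with $b_i=r$ for all $i\notin\mathcal C\cup\{n\}$, such that replacing $b_n$ by $r$ changes $W(\cdot\mid\mathbf b,a)$.

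Thus the signal can reveal that $n$ is low while all other low servers belong to $\mathcal C$. Enlarging $\mathcal C$ preserves detectability.

**Definition 3 (Peeling).** Start from a set $\mathcal Z$ of servers and repeatedly add any server that is detectable given the current set. The final set, $\mathrm{cl}(\mathcal Z)$, does not depend on the order of additions. A set $\mathcal M$ is a *stopping set* if none of its members is detectable given its complement. Put
$$h(s)=\min_{|\mathcal Z|\le s}\big(N-|\mathrm{cl}(\mathcal Z)|\big),\qquad \Psi=\max_{s\ge0}\,(s+1)\,h(s).$$

The map $\mathrm{cl}$ is monotone and idempotent, and its fixed points are the complements of stopping sets. So $h(0)$ is the size of the largest stopping set.

**Theorem 1.** *Under Assumptions 1–3, a heavy-traffic delay optimal policy exists if and only if $h(0)\le1$. More precisely:*

*(a) If $h(0)\le1$, then DAL achieves $J-\mathbb E\bar q=O(\epsilon^{-6/7}\log^3(1/\epsilon))$.*

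*(b) If $h(0)\ge2$, then $\liminf_{\epsilon\downarrow0}\epsilon(J^*-\mathbb E\bar q)>0$.*

**Theorem 2.** *Under Assumptions 1–3, there are $c,C>0$, depending only on $S_{\max}$ and $\nu=\min_n\nu_n$, such that*
$$\frac{c\,(\zeta+\Psi)}{\sqrt{\log N}}\le\liminf_{\epsilon\downarrow0}\epsilon J^*\le\limsup_{\epsilon\downarrow0}\epsilon J^*\le C\,(\zeta+\Psi)\log^3N .$$

*Proof sketch of Theorems 1 and 2.* After $\tau$ slots without news, a queue is uncertain by about $\sqrt\tau$. Emptying it blindly therefore wastes about $\sqrt\tau$ units of service. If it is detectable given servers that are already empty, we can stop draining it in time and waste only about $\tau^{1/3}$.

A stable system wastes exactly $\epsilon\tau$ units per $\tau$ slots on average. So it can afford only about $s=\epsilon\sqrt\tau$ blind drains in that time. At least $h(s)$ servers then remain unobserved, and each needs a stock of about $\sqrt\tau=s/\epsilon$ jobs. This explains $\Psi$.

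A single unobserved server does no harm, because it can hold almost all the work and then idles only when the system is nearly empty. Two unobserved servers cannot both play this role. The full proofs are in Section 4. ∎

### 3.2 Important Feedback Channels

**Proposition 1.** *Under Assumptions 1 and 2, the entries of Table 1 hold, with absolute constants in $\Theta(\cdot)$.*

**Table 1.** Summary of feedback channels.

| | Signal | Optimality achievable | $\Psi$ |
|---|---|---|---|
| 1 | One bit, "some queue is empty", flipped with probability less than $1/2$ | yes | $0$ |
| 2 | All but $m\ge1$ servers report whether they are empty | iff $m=1$ | $\Theta(m^2)$ |
| 3 | One bit, "at least $m$ queues are empty", $2\le m\le N$ | no | $\Theta(mN)$ |
| 4 | One bit, "some rack is entirely empty", for a partition into racks of size at least 2 | no | $\Theta(N^2)$ |
| 5 | One bit, "queues $n$ and $n+1$ are both empty for some $n$" | no | $N$ |
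| 6 | The bit in row 5, together with "queue 1 is empty" | yes | $0$ |

*Proof.* We compute $h$ and apply Theorem 1.

In row 1 every server is detectable given $\emptyset$. In row 2, $h(s)=(m-s)^+$. In row 3 a server is detectable given $\mathcal C$ exactly when $|\mathcal C|\ge m-1$. So $h(s)=N-s$ for $s\le m-2$, and $h(s)=0$ afterwards.

In row 4 a server is detectable exactly when the rest of its rack lies in $\mathcal C$, so $h(s)\ge N-2s$. In row 5 it is detectable exactly when a neighbor lies in $\mathcal C$, so $h(0)=N$ and $h(1)=0$. In row 6 peeling adds $1,2,\dots,N$ in turn. ∎

When $\zeta=\Theta(N)$, the alarm in row 3 costs a factor $m$ in delay, and the alarm in row 4 is no better than no feedback, both up to logarithmic factors. Row 6 shows that for $N\ge3$ two insufficient signals can be sufficient together.

### 3.3 Designing a Policy for a Given Channel

**Definition 4 (Plan).** A plan consists of a numbering of the servers, integer *levels* $0\le g(1)\le\dots\le g(N-1)\le G$ with $2^G\le3N$, and a set of *seeds* in $\{1,\dots,N-1\}$. Every $j<N$ that is not a seed must be detectable given $\{1,\dots,j-1\}$. Server $N$ is the *reservoir*, and the others are *probed*.

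DAL takes a plan and two positive integers $u,K$. Put
$$\ell=\lceil\log^2(1/\epsilon)\rceil,\quad k=\lceil u^{1/3}\rceil,\quad\kappa=\frac{\mu_N}{2N},$$
$$x_j=2^{g(j)}Ku,\quad\tau_j=4^{g(j)}u^2,\quad R_j=\Big\lceil\frac{5x_j}{\mu_jk^2}\Big\rceil .$$
Starting from time $0$, divide time into *frames* of $u^2$ slots, *cycles* of $\tau_j$ slots for server $j$, and *epochs* of $4^Gu^2$ slots. The policy has three components.

**1. Feeding and pausing.** In a *feeding block*, each probed server has a credit that starts at zero and grows in each slot by a prescribed rate. The batch goes to the probed server with the largest credit if that credit is positive, and is subtracted from it. Otherwise the batch goes to the reservoir. In a *pause*, every batch goes to the reservoir.

**2. Testing.** Let $j<N$ not be a seed. By detectability there are $a$ and $y$ such that
$$\psi(b_1,\dots,b_j)=W(y\mid(b_1,\dots,b_j,r,\dots,r),a)-W(y\mid(b_1,\dots,b_{j-1},r,\dots,r),a)$$
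is not identically zero. Choose $\mathbf b^*$ minimal in the coordinatewise order among the points where $\psi\ne0$.

A *trial* for $j$ lasts $Nr+1$ slots. In each of the first $Nr$, a batch of size one goes to the first server $i\le j$ that has received fewer than $b_i^*$ jobs in this trial, if there is one. All other batches go to the reservoir. In the last slot the dispatcher uses query $a$. The trial *succeeds* if all of $\mathbf b^*$ was delivered and the signal is $y$.

Call a server *high* if it holds at least $r+NrS_{\max}$ jobs.

**Lemma 1.** *Suppose a trial for $j$ starts with servers $1,\dots,j-1$ empty and $j+1,\dots,N$ high. Given the past, its success probability is a known number $\pi_1$ if $j$ is empty and a known number $\pi_0$ if $j$ is high. Moreover $|\pi_1-\pi_0|\ge2\gamma$ for some $\gamma>0$ independent of $\epsilon$.*

*Proof.* Delivery of $\mathbf b^*$ depends only on the arrivals, and servers $1,\dots,j-1$ evolve identically in the two cases. Let $\mathbf B$ be the vector of queues $1,\dots,j$ in the last slot when $j$ starts empty. Then $\mathbf B\le\mathbf b^*$, so minimality gives
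$$\pi_1-\pi_0=\mathbb E[\psi(\mathbf B);\text{ delivered}]=\psi(\mathbf b^*)\,\mathbb P(\text{delivered},\ \mathbf B=\mathbf b^*).$$
The last probability is at least $\big(p_0\prod_i\mathbb P(S_i=0)\big)^{Nr}$. ∎

A *test* consists of $\ell$ trials, each followed by a pause of $\ell^2$ slots. Its verdict is "empty" if the fraction of successes is closer to $\pi_1$ than to $\pi_0$. For a seed, the test is replaced by a pause of the same length.

**3. Schedule.** Each frame is one long feeding block followed by a *sounding*. In the long block, server $j$ has rate $\mu_j+\kappa$ during the first $\lceil2x_j/\kappa\rceil$ slots of its cycle (the *fill*), and rate $\mu_j$ otherwise.

The probed servers whose cycles end with the frame form an initial segment of the numbering. The sounding has one *stage* for each of them, in increasing order. Stage $j$ consists of $R_j$ *rounds*, each with four parts:

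- (a) a feeding block of $k^2$ slots, in which server $j$ has rate $0$ while the stage is open, and every other rate is $\mu_n$;
- (b) a pause of $k\ell$ slots;
- (c) a test for $j$;
- (d) a pause of $k\ell$ slots.

A stage starts *open*. It *closes* at the end of a round whose verdict is "empty", provided all earlier non-seed stages of this sounding have closed. A seed's stage never closes. All $R_j$ rounds are run in any case, so the timetable is deterministic. In the range of parameters below, fills and soundings take $O(Ku)$ slots and fit in a frame.

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. Fix a plan, and let $\epsilon^{-1/2}\le u\le\epsilon^{-2}$, $K\le\ell$ and $1\le\delta\le u$ satisfy*
$$(2NKS_{\max})^{C_0}\exp(-K^2/S_{\max}^2)\le(\delta/u)^2.\tag{1}$$
*Then there is $I=O(K\ell u^{2/3})$ such that, for small $\epsilon$, DAL has cost*
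$$J\le\frac{\zeta_\epsilon}{2(\epsilon-\eta)}+16\sum_{j<N}x_j+2I+5\delta,\qquad\text{where }\ \eta=\sum_{j\text{ seed}}\frac{6x_j}{\tau_j}+\frac{I+\delta}{u^2},$$
*provided $\eta<\epsilon$.*

*Proof.* See Appendix B. ∎

### 3.4 Features of DAL

DAL routes every batch without waiting for a reply, and it reads the channel only once per trial. With the parameters used for Theorem 1(a), this is $O(\epsilon^{10/7}\log^3(1/\epsilon))$ signals per slot.

The upper bounds extend to signals that arrive at the end of a slot and also depend on that slot's completions. Indeed, when no job is sent to a low server, server $n$ completes $\min(B_n,S_n)$ jobs. The signal's conditional law is then a channel $W$, and Lemma 1 is the only place where that law is used.

For the total number of completions, every server is detectable given $\emptyset$, since emptying server $n$ lowers the mean by $\mu_n$. So *observing only the total number of jobs in the system suffices for heavy-traffic delay optimality* under Assumptions 1 and 2.

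The lower bounds do not extend to signals that observe services. A signal listing the offered services has a constant $W$ and yet determines all the queues.

## 4 Proof of Main Results

The lower bounds rest on one observation. Until a server becomes detectable, its allocation is independent of its own services, so it cannot be brought to zero cheaply. We first make this precise.

Fix $\epsilon$ and a policy with $J<\infty$. Write $\langle\varphi\rangle$ for the limit of $H^{-1}\sum_{t<H}\varphi(t)$ along a sequence of horizons on which all the averages used below converge.

Averaging $Q_\Sigma(H)\le Q_\Sigma(H-i)+iA_{\max}$ over $1\le i\le\sqrt H$ shows that $\mathbb EQ_\Sigma(H)/H\to0$. Hence our averages are invariant under time shifts, and
$$\langle\mathbb EQ_\Sigma\rangle\le J,\qquad\langle\mathbb EU_\Sigma\rangle=\epsilon.\tag{2}$$

A low server wastes service if the next $r$ slots bring no arrivals and each offers it some service. So with $p=\min_n(p_0\,\mathbb P(S_n\ge1))^r$,
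$$\mathbb P\big(U_n[t,t+r)\ge1\mid\text{history before slot }t\big)\ge p\quad\text{whenever $n$ is low at }t.\tag{3}$$

Generate each signal by inversion from an independent uniform variable, so that equal laws give equal signals. The *ghost* of a set of servers from time $t$ is the system with the same history before $t$ and the same random inputs, except that from slot $t$ on, their coordinates of $\mathbf B$ are replaced by $r$. In the ghost, the routing and the other queues do not depend on the services of these servers from slot $t$ on.

Call $n$ *fresh* in the window $[t,t+2\tau)$ if its first low time $v$ in the window satisfies $v\ge t+\tau$, and $n$ is not in the closure of the set of servers that were low during $[t,v)$.

**Lemma 2.** *Let $\Gamma_n=S_n[t,t+\tau)$. There is a random variable $\theta_n\in\mathbb Z\cup\{\infty\}$, independent of $\Gamma_n$, such that*
$$\{n\text{ fresh}\}\subseteq\{\Gamma_n>\theta_n-r\},\qquad U_n[t,t+2\tau)\ge(\Gamma_n-\theta_n)^+.$$

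*Proof.* Consider the ghost of $\{n\}$ from time $t$, with allocations $\tilde A_n$. Let $v^*$ be the first time $v$ in the window at which $n$ lies in the closure of the other servers that were low in the ghost during $[t,v]$. If there is no such time, let $v^*=t+2\tau-1$.

Before $v^*$, server $n$ is not detectable given the other low servers. By induction, the two systems produce the same signals before $v^*$ and have the same queues up to time $v^*$. Hence
$$Q_n(v)=Z(v)+U_n[t,v)\quad(t\le v\le v^*),\qquad Z(v)=Q_n(t)+\tilde A_n[t,v)-S_n[t,v).$$

Put $\theta_n=\min\{Z(v)+\Gamma_n:t+\tau\le v\le v^*\}$, with $\min\emptyset=\infty$. This does not involve the services of $n$ in $[t,t+\tau)$, so it is independent of $\Gamma_n$.

If $n$ is fresh, its first low time $v$ is at most $v^*$, and $Z(v)\le Q_n(v)<r$. This gives the inclusion. The inequality follows from $Q_n(v)\ge0$ at a minimizing $v$. ∎

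### 4.1 Proof of Theorem 1

**Part (a).** Number the servers of $\mathrm{cl}(\emptyset)$ in peeling order, followed by the remaining server if there is one. This is a plan with $G=0$ and no seeds.

Take $u=\lceil\epsilon^{-6/7}\rceil$, $K=\lceil\log(1/\epsilon)\rceil$ and $\delta=1$. Condition (1) holds for small $\epsilon$, and $\eta=O(\epsilon^{8/7}\log^3(1/\epsilon))$. Proposition 2 gives
$$J\le\frac{\zeta_\epsilon}{2\epsilon}+O(\eta/\epsilon^2+Ku)=\mathbb E\bar q+O(\epsilon^{-6/7}\log^3(1/\epsilon)).$$

**Part (b).** Let $\mathcal M$ be a stopping set containing servers 1 and 2, after renumbering. Put $\Delta=Q_\Sigma-q\ge0$ and $\beta=\epsilon\langle\mathbb E\Delta\rangle\le\epsilon(J-\mathbb E\bar q)$. We bound $\beta$ away from zero, and may assume $\beta\le1$.

If $\hat U$ is the unused service of the pooled queue, then $\Delta(t+1)-\Delta(t)=U_\Sigma(t)-\hat U(t)$.

*Step 1: little service is wasted while $q$ is large.* We claim that
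$$\rho:=\big\langle\mathbb E[U_\Sigma(t);\,q(t)\ge1/(2\epsilon)]\big\rangle=O(\beta\epsilon).$$
Let $T_1=\lfloor c_1\epsilon^{-2}\rfloor$, and let $\mathcal D_t$ be the event that $\hat U$ vanishes on $[t,t+T_1)$. Choose $c_1>0$ small. By Kolmogorov's inequality, $\mathcal D_t$ has probability at least $1/2$ given the history through slot $t$, whenever $q(t)\ge1/(2\epsilon)$.

For every $s$,
$$\sum_{s-T_1<t\le s}U_\Sigma(t)\,\mathbb 1_{\mathcal D_t}\le\Delta(s+1),$$
because $\hat U$ vanishes from the first contributing $t$ through $s$. Averaging gives $T_1\rho/2\le\beta/\epsilon$, which proves the claim.

*Step 2: servers of $\mathcal M$ are rarely low while $q$ is large.* Let
$$\alpha_\tau=\big\langle\mathbb P(q\ge1/\epsilon\text{ throughout }[t,t+\tau),\text{ and some server of }\mathcal M\text{ is low in }[t,t+\tau))\big\rangle .$$
Since $q$ has bounded jumps, (3) gives $\alpha_\tau=O(\tau\rho)$.

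Suppose that in $[t,t+2\tau)$ a server of $\mathcal M$ is low for the first time in the second half. That server is fresh, because the complement of $\mathcal M$ equals its own closure.

By Lemma 2, a fresh server with unused service at most $\chi$ has $\theta_n-r<\Gamma_n\le\theta_n+\chi$. By independence and the Berry–Esseen theorem, this has probability $O((\chi+1)/\sqrt\tau)$. Markov's inequality handles unused service above $\chi$. Thus
$$\alpha_{2\tau}\le\alpha_\tau+O\Big(\frac{\chi+1}{\sqrt\tau}\Big)+\frac{2\tau\rho}{\chi}.$$
With $\chi=1+(\beta\epsilon)^{1/2}\tau^{3/4}$, the increment is $O(\tau^{-1/2}+(\beta\epsilon)^{1/2}\tau^{1/4})$.

Let $T$ be the largest power of two not exceeding $\epsilon^{-2}$. Start from a power of two of order $\epsilon^{-1/2}$ and sum the increments up to $T$. This gives
$$\alpha_T=O(\epsilon^{1/4}+\beta^{1/2}).\tag{4}$$

*Step 3: two servers that are never low cannot both be tracked.* Choose a constant $b\ge1$ with $\mathrm{Var}(A_\Sigma-\sum_{n\ge3}S_n)\le b^2/2$. Let $\mathcal A$ be the event that

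- $\epsilon q(t)\in[b+3,b+4]$, and
- the centered partial sums of $A_\Sigma-\sum_{n\ge3}S_n$ over $[t,t+T)$ stay within $b/\epsilon$ of zero.

The exponential limit of $\epsilon\bar q$ and Kolmogorov's inequality bound $\langle\mathbb P(\mathcal A)\rangle$ away from zero.

Put $D_n(i)=S_n[t,t+i)-\mu_ni$ and
$$\mathcal O_\pm=\Big\{\max_{i\le T}|D_1(i)+D_2(i)|\le\sqrt T,\quad\pm D_1(T)>(4b+12)\sqrt T\Big\}.$$
Since $\nu_1,\nu_2>0$, Donsker's theorem bounds both probabilities away from zero. On $\mathcal A\cap\mathcal O_\pm$ we have $1\le\epsilon q\le2b+5$ throughout $[t,t+T]$, and $\epsilon|D_1(T)|>2b+6$.

Use the ghost of $\{1,2\}$ from time $t$ to define $F=Q_1(t)+\tilde A_1[t,t+T)-\mu_1T$. The pair $(\mathbb 1_{\mathcal A},F)$ is independent of $(D_1,D_2)$. If neither server is low in $[t,t+T)$, the system agrees with this ghost and server 1 wastes nothing. Then $Q_1(t+T)=F-D_1(T)$.

On $\mathcal A\cap\{F\le0\}\cap\mathcal O_+$, this value would be negative, which is impossible. On $\mathcal A\cap\{F>0\}\cap\mathcal O_-$, it forces $\Delta(t+T)>1/\epsilon$.

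The union of these two events has probability at least $\mathbb P(\mathcal A)\min_\pm\mathbb P(\mathcal O_\pm)$. On this union, either the event defining $\alpha_T$ occurs or $\Delta(t+T)>1/\epsilon$. Hence $\alpha_T+\beta\ge c_2$ for a constant $c_2>0$ and all small $\epsilon$. By (4), $\beta$ is bounded away from zero, uniformly over policies. ∎

### 4.2 Proof of Theorem 2

**Upper bound.** Let $G=\lceil\log_2(N+1)\rceil$. For $0\le g\le G$, choose a set $\mathcal Z_g$ attaining $h(2^g-1)$, and put $\mathcal C_g=\mathrm{cl}(\mathcal Z_0\cup\dots\cup\mathcal Z_g)$. Then $\mathcal C_G$ contains every server.

With $\mathcal C_{-1}=\emptyset$, give level $g$ to $\mathcal C_g\setminus\mathcal C_{g-1}$. Within a level, list the members of $\mathcal Z_g$ first, as seeds, and the others in peeling order. Make the last server the reservoir. This is a plan.

Level $g$ has at most $2^g$ seeds. For $g\ge1$ it has at most $h(2^{g-1}-1)\le\Psi/2^{g-1}$ servers. Therefore
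$$\sum_{j\text{ seed}}\frac{6x_j}{\tau_j}\le\frac{6K(G+1)}u,\qquad\sum_{j<N}x_j\le Ku(N+2G\Psi).$$

Take $\delta=u=\lceil16K(G+1)/\epsilon\rceil$ and $K=\lceil C_1\sqrt{\log N}\rceil$. Condition (1) holds for a suitable $C_1$ depending only on $S_{\max}$. For small $\epsilon$ we have $I\le u$, so $\eta\le\epsilon/2$. Proposition 2 now yields
$$\limsup_{\epsilon\downarrow0}\epsilon J^*\le\zeta+C_2(N+\Psi)\log^3N,$$
with $C_2$ depending only on $S_{\max}$. Since $\zeta\ge N\nu^2$, the upper bound follows.

**Lower bound.** The pooled queue gives $\liminf\epsilon J^*\ge\zeta/2$. It remains to prove a bound of order $\nu^2\Psi/\sqrt{\log N}$ when $\Psi>0$.

Let $s^*$ attain $\Psi$ and put $s=\lfloor s^*/2\rfloor$. Adding a seed outside the closure shows that $h(i+1)\le(h(i)-1)^+$. Hence $h(s)\ge h(s^*)+s^*-s$, and so
$$h(s)\ge s+1,\qquad(s+1)h(s)\ge\Psi/2.\tag{5}$$

*Step 1: few servers are fresh.* Let $\bar\Phi$ be the standard normal tail. For real $z$ and $w\ge1$,
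$$\bar\Phi(z)\le e^3\,\bar\Phi(z+1/w)+e^{-w^2/2}.$$
For $z>w$ the last term suffices. For $z\le w$ the normal hazard rate is at most $w+2\le3w$ on $[z,z+1/w]$, which gives the factor $e^3$.

Condition on $\theta_n$ in Lemma 2. Apply this inequality, the Berry–Esseen theorem and Markov's inequality to obtain
$$\begin{aligned}\mathbb P(n\text{ fresh})&\le e^3\,\mathbb P\big(\Gamma_n-\theta_n\ge\nu_n\sqrt\tau/w\big)+e^{-w^2/2}+O(\tau^{-1/2})\\&\le\frac{e^3w}{\nu\sqrt\tau}\,\mathbb EU_n[t,t+2\tau)+e^{-w^2/2}+O(\tau^{-1/2}).\end{aligned}\tag{6}$$
The error term is uniform in $w$.

*Step 2: few seeds account for all low servers.* Let $f(t,\tau)$ be the least size of a set whose closure contains every server that is low during $[t,t+\tau)$. Put $f_\tau=\langle\mathbb Ef(t,\tau)\rangle$. By (2) and (3), $f_\tau=O(\epsilon\tau)$.

Take an optimal set for the first half of $[t,t+2\tau)$ and add the fresh servers. By induction on the first low time, its closure contains every server that is low in the window. So (2) and (6) give
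$$f_{2\tau}\le f_\tau+2e^3w\epsilon\sqrt\tau/\nu+Ne^{-w^2/2}+O(\tau^{-1/2}).$$

Let $T$ be a power of two of order $\epsilon^{-2}$. Use $w^2=2(i+\log 8N)$ at scale $\tau=2^{-i}T$, and sum from a scale of order $\epsilon^{-1/2}$. For an absolute constant $C_3\ge1$, this gives
$$f_T\le C_3\,\epsilon\sqrt{T\log N}/\nu+1/8+o(1).$$
Choose $T$ to be the largest power of two with
$$C_3\,\epsilon\sqrt{T\log N}\le(s+1)\nu/8.\tag{7}$$
Then $f_T\le(s+1)/3$ for small $\epsilon$. With average probability at least $2/3$, we therefore have $f(t,T)\le s$. In that case at least $h(s)$ servers lie outside the closure of the servers that are low during $[t,t+T)$.

*Step 3: unobserved servers hold stock.* Let $\mathcal E_n$ be the event that, in the ghost of $\{n\}$ from time $t$, server $n$ is outside the closure of the other servers that are low during $[t,t+T)$.

The induction in Lemma 2 gives two facts. First, $\mathcal E_n$ occurs whenever $n$ is outside the closure of the low servers of the real system. Hence $\sum_n\langle\mathbb P(\mathcal E_n)\rangle\ge2h(s)/3$. Second, the two routings agree throughout the window on $\mathcal E_n$. So on this event,
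$$Q_n(t+T)+U_n[t,t+T)\ge\big|Q_n(t)+\tilde A_n[t,t+T)-S_n[t,t+T)\big|.$$

The sum $S_n[t,t+T)$ is independent of $(\mathbb 1_{\mathcal E_n},Q_n(t),\tilde A_n)$. By the central limit theorem, its mean distance from any constant is at least $\nu\sqrt T/2$ for large $T$. Sum over $n$ and use (2):
$$J+\epsilon T\ge\nu\sqrt T\,h(s)/3.$$
By (5) and (7), $\epsilon T\le\nu\sqrt T\,h(s)/6$. Thus $J\ge\nu\sqrt T\,h(s)/6$. The maximality of $T$ and (5) now give
$$\epsilon J\ge\frac{\nu^2\,\Psi}{192\,C_3\sqrt{\log N}}$$
for every policy and all small $\epsilon$. ∎

## 5 Conclusion

Under Assumptions 1–3, the stopping sets of the feedback channel decide whether heavy-traffic delay optimality is achievable. The peeling index determines the optimal heavy-traffic delay up to a factor polylogarithmic in $N$.

Several questions remain. We do not claim that the exponent $6/7$ or the logarithmic factors are sharp. DAL needs the arrival and service laws, and its guarantees are asymptotic. A characterization for signals that also observe services or unbounded queue lengths is open.

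## Appendix A: One Epoch of DAL

Throughout the appendices, $u$ and $K$ are as in Proposition 2 and $\epsilon$ is small. Any fixed power of $\ell$ is then $o(k)$.

Call an epoch *typical* if both of the following hold.

- Over each interval $\mathcal I$ in the epoch, the sums of $A_\Sigma$ and of each $S_n$ are within $\sqrt{\ell|\mathcal I|}$ of their means.
- In each test, the number of successes differs by less than $\gamma\ell$ from the sum of the success probabilities, each conditioned on the history before its trial.

By the Azuma–Hoeffding inequality and a union bound, the conditional probability that an epoch is not typical is smaller than every power of $\epsilon$.

Call an epoch *calm* if, in every cycle of every probed server $j$, the partial sums of $S_j-\mu_j$ from the start of the cycle stay in $[-x_j,x_j]$. Hoeffding's maximal inequality gives
$$\mathbb P(\text{not calm})\le2N4^G\exp(-2K^2/S_{\max}^2).\tag{8}$$
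An epoch is *good* if it is both typical and calm.

**Lemma 3.**

*(i) In a typical epoch, the number of jobs sent to a probed server $j$ over any interval $\mathcal I$ is within $6\cdot4^GKu$ of $\mu_j|\mathcal I|$.*

*(ii) A good epoch takes the queue of each seed from $Q$ to at most $(Q-u)^+$. If all seeds start empty, the same holds for every probed server.*

*(iii) If a good epoch starts with all probed servers empty, then $Q_j\le4x_j$ throughout for $j<N$. Their total unused service is at most $6x_j$ per cycle of each seed $j$, plus $I=O(K\ell u^{2/3})$ per frame.*

*Proof. Step 1: feeding is accurate.* Credits never fall below $-A_{\max}$. The rates sum to at most $\mu_\Sigma-\mu_N/2$, which is at most $\lambda-\mu_N/4$.

Consider the sum of the positive parts of the credits. If some credit is at least $A_{\max}$ before routing, this sum changes in the slot by at most $\lambda-\mu_N/4-A_\Sigma(t)$. Otherwise it ends the slot at most $NA_{\max}$. In a typical epoch it is therefore at most
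$$NA_{\max}+\max_{i\ge0}\big(\sqrt{\ell i}-\mu_Ni/4\big)=O(\ell).$$
So within a feeding block, allocations follow the prescribed rates up to $O(\ell)$.

A frame has $O(Kk)$ rounds. It thus has $O(Kk)$ feeding blocks, and $O(Kk^2\ell)=o(u)$ slots outside them. Up to $o(u)$, server $j$ therefore receives $\mu_j$ jobs per slot, with two exceptions in each cycle. The fill adds $2x_j$ jobs, and its own stage withholds at most $5x_j$. There are $4^{G-g(j)}$ cycles in an epoch, which proves (i).

Assume from now on that the epoch is good.

*Step 2: before a server's own stage.* Let $Q_j^0$ be the queue at the start of a cycle. The net input over the first $i$ slots of the fill is at least $\kappa i-\sqrt{\ell i}-O(\ell)$. So the fill wastes $O(\ell)$ service. From the end of the fill until stage $j$ begins, calmness and Step 1 give
$$x_j-o(u)\le Q_j\le Q_j^0+3x_j+o(u).\tag{9}$$
The upper bound also holds during the fill. In the period covered by (9), server $j$ is high and wastes no service.

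*Step 3: the effect of a round.* Consider a round of stage $j$ and a server $i\le j$. Part (a) raises its queue by at most $k\sqrt\ell+O(\ell)$, and part (b) offers more service than that. A trial gives it at most $r$ jobs, and the following pause offers at least $r$ service. Hence its queue does not increase from the start of the round to the end of part (b). At the start of each trial and at the end of the round, it is at most its value at the end of part (b).

If stage $j$ is open, server $j$ receives nothing in parts (a) and (b). These parts take its queue from $Q$ to at most $(Q-\mu_jk^2+k\sqrt\ell)^+$.

Now $R_j(\mu_jk^2-k\sqrt\ell)\ge5x_j-o(u)$. By (9), if the stage is still open during its last round, then at the end of part (b) of that round,
$$Q_j\le(Q_j^0-2x_j+o(u))^+\le(Q_j^0-u)^+.\tag{10}$$
This bound still holds at the end of the cycle. That proves (ii) for seeds.

*Step 4: verdicts are reliable.* Let $j$ not be a seed, and suppose servers $1,\dots,j-1$ are empty when stage $j$ starts. By Step 3, they are empty at the start of each of its trials. Later probed servers are high by (9). The reservoir gains order $k\ell$ jobs in part (b), since $\lambda-\mu_N\ge\mu_1/2$. It stays high through the test, which lasts $O(\ell^3)$ slots.

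Lemma 1 and typicality now give two implications.

- If $Q_j=0$ after part (b), then $j$ is empty at the start of every trial, and the verdict is "empty".
- If the verdict is "empty", then $j$ was not high at the start of some trial. So $Q_j=O(\ell^3)$ after the test, and part (d) empties it.

*Step 5: conclusion.* Suppose all seeds start the epoch empty. By (10), each seed is empty at the end of each of its stages. Induction over the stages of a sounding, using Step 4, shows that a stage can close only with its server empty. That server is then empty at the end of every later round of the sounding. A stage that never closes obeys (10). This proves (ii).

Suppose all probed servers start empty. Then $Q_j^0=0$ in every cycle, and $Q_j\le4x_j$ by (9) and Step 3. By (10), Step 4 and induction, every non-seed stage closes, at the latest in the first round in which its server is empty after part (b).

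Apart from the fills, unused service of probed servers occurs only in the following ways.

- In the parts (a) of its own stage, a seed wastes at most $R_j(\mu_jk^2+k\sqrt\ell)\le6x_j$.
- While its stage is open, a non-seed wastes service in at most one part (a). This costs $O(k^2)$.
- A server fed at rate $\mu_n$ wastes $O(k\sqrt\ell+\ell)$ in a part (a).
- Parts (b)–(d) cost $O(k\ell)$ per round.

With $O(Kk)$ rounds per frame, the fills and the last three items total $O(Kk^2\ell)$. This proves (iii). ∎

## Appendix B: Proof of Proposition 2

We show that the damage from bad epochs is repaired quickly, and then bound the reservoir.

**Damage in one epoch.** Let $u\Xi$ be the largest absolute partial sum of $S_j-\mu_j$ from the start of the epoch, over all $j<N$. Put
$$V=\begin{cases}6\cdot4^GK+2\Xi&\text{in a typical epoch},\\(A_{\max}+S_{\max})4^Gu&\text{otherwise}.\end{cases}$$
By Lemma 3(i), the net input of a probed server over any interval of the epoch has absolute value at most $uV$. So its queue exceeds its starting value by at most $uV$, and it wastes at most $uV$ service. In a good epoch, $V\le V_0:=8\cdot4^GK$.

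At the start of epoch $e$, define
$$L_e=(V_0+1)\Big\lceil\max_{j\text{ seed}}Q_j/u\Big\rceil+\Big\lceil\max_{j<N\text{ not a seed}}Q_j/u\Big\rceil,$$
where an empty maximum is zero. Put $\xi_e=0$ in a good epoch and $\xi_e=(V_0+2)(V_e+1)+1$ otherwise. Then
$$L_0=0,\qquad L_{e+1}\le(L_e-1)^++\xi_e.\tag{11}$$
Indeed, in a good epoch with a nonempty seed, Lemma 3(ii) lowers the first ceiling by at least one, while the second rises by at most $V_0$. In a good epoch with empty seeds, the first stays zero and the second falls or stays zero. In a bad epoch, each rises by at most $V_e+1$.

Put $\omega=N(2V_0+2)$. Hoeffding's maximal inequality bounds $\mathbb E\Xi^4$ by an absolute constant times $N(2^GS_{\max})^4$. Both $\Xi$ and calmness are independent of earlier epochs. Using Cauchy–Schwarz, (8) and $2^G\le3N$, we obtain for a large absolute constant $C_0$
$$\omega^2\,\mathbb E[\xi_e^2\mid\text{past}]\le\tfrac18(2NKS_{\max})^{C_0}\exp(-K^2/S_{\max}^2)+o(u^{-2}).$$
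The last term covers atypical epochs. By (1), $\mathbb E[(u\omega\xi_e)^2\mid\text{past}]\le\delta^2/4$, and hence $\mathbb E[u\omega\xi_e\mid\text{past}]\le\delta/2$.

Define $\Lambda_0=0$ and $\Lambda_{e+1}=(\Lambda_e+u\omega\xi_e-\delta)^+$. Squaring gives
$$\mathbb E\Lambda_{e+1}^2\le\mathbb E\Lambda_e^2-\delta\,\mathbb E\Lambda_e+2\delta^2.$$
So the long-run average of $\mathbb E\Lambda_e$ is at most $2\delta$.

**The probed servers over a long interval.** Write $Q_-$ and $U_-$ for sums over $j<N$, and put $X=\sum_{j<N}x_j$. Let $s\le t$ lie in epochs $e_1\le e_2$, and write $\xi_{a:b}=\sum_{e=a}^b\xi_e$.

Call epoch $e$ *normal* if it is good and $L_e=0$. By Lemma 3(iii), the normal epochs contribute to $Q_-(s)+U_-[s,t)$ at most
$$16X+2I+\Big(\sum_{j\text{ seed}}\frac{6x_j}{\tau_j}+\frac I{u^2}\Big)(t-s).$$

For an epoch that is not normal, $V_e\le V_0\mathbb 1\{L_e>0\}+\xi_e$. By (11), at most $L_{e_1}+\xi_{e_1:e_2}$ epochs in $[e_1,e_2]$ have $L_e>0$. So the epochs that are not normal contribute at most
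$$Nu\Big(L_{e_1}+2\sum_{\substack{e_1\le e\le e_2\\e\text{ not normal}}}V_e\Big)\le u\omega\,(L_{e_1}+\xi_{e_1:e_2}).$$

Let $e_0$ be the last epoch before $e_1$ with $L_{e_0}\le1$, or $e_0=0$ if $e_1=0$. By (11),
$$L_{e_1}+\xi_{e_1:e_2}\le\xi_{e_0:e_2}-(e_1-1-e_0)^+.$$
The definition of $\Lambda$ gives $u\omega\,\xi_{e_0:e_2}\le\Lambda_{e_2+1}+\delta(e_2-e_0+1)$. Since $\delta\le u\omega$, the contribution of the epochs that are not normal is at most
$$\Lambda_{e_2+1}+\delta(e_2-e_1+2)\le\Lambda_{e_2+1}+3\delta+\delta(t-s)/u^2.$$
Adding the two contributions,
$$Q_-(s)+U_-[s,t)\le16X+2I+3\delta+\Lambda_{e_2+1}+\eta(t-s).\tag{12}$$

**The reservoir.** Given $t$, let $s\le t$ be the last time at which $Q_N=0$. The reservoir wastes no service in $[s,t)$, so
$$Q_\Sigma(t)=Q_-(s)+U_-[s,t)+(A_\Sigma-S_\Sigma)[s,t).$$
By (12),
$$Q_\Sigma(t)\le\max_{s\le t}\sum_{v=s}^{t-1}\big(A_\Sigma(v)-S_\Sigma(v)+\eta\big)+16X+2I+3\delta+\Lambda_{e_2+1}.$$
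By Kingman's inequality, the maximum has mean at most $\zeta_\epsilon/(2(\epsilon-\eta))$. Taking expectations and averaging over $t$ completes the proof. ∎
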